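\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\hU}{\widehat U}
\newcommand{\hP}{\widehat P}
\newcommand{\hu}{\widehat u}
\newcommand{\hr}{\widehat r}
\newcommand{\reff}{\widehat r_{\mathrm{eff}}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}
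\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{The Relative Gap Principle:\\ Distribution-Free Reproducibility of Probe Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spectral probe reads a representation through the top-$k$ eigenspace of its empirical second moment. Existing guarantees for this subspace require either a small estimation error or a model for the data. We show that the sample itself provides a guarantee. For every distribution, with no condition on moments or dimension, the eigenspaces of two independent samples satisfy
\[
\cos\Theta(\hU,\hU')\ \ge\ 1-\hl_{k+1}/\hl_k-\eps
\]
whenever their leading scores are spread over sufficiently many observations, except with probability $\eps$. The spreading condition is computed from the data, and the eigenvalue ratio is the larger of the two observed ratios. The bound is attained at every value of the ratio. Under a weak fourth-moment condition, $\hl_k>2\hl_{k+1}$ also certifies alignment with the population eigenspace. The constant $2$ is optimal: below it, a probe can be reproducible and orthogonal to its target. The proof reveals the observations one at a time and shows that the conditional mean of the spectral projector has a band of eigenvalues it cannot cross.
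\end{abstract}

\section{Introduction}

Linear probes are a standard way to ask what a frozen representation encodes \citep{alain}. A probe built on leading principal components is useful only if a new dataset would give similar components. Huang \citep{huang} asked for a verifiable condition that ensures this, and proposed the Spectral Identifiability Principle (SIP): the probe is stable when the operator-norm estimation error $\Delta$ is below the population eigengap. Neither quantity is observed. Their empirical substitutes need assumptions on the tails, and in high dimension $\Delta$ can exceed the gap while the components are still reproducible. So the question remains: \emph{what does an observed eigengap prove?}

\paragraph{From population conditions to observable ones.}
One large observation can create a wide gap that will never be seen again. This failure is easy to detect, since the leading scores are then concentrated on that observation. We prove that concentration on few observations is the only way for a wide gap to mislead. Once it is excluded, the relative gap $1-\hl_{k+1}/\hl_k$ is a lower bound on the cosine between replicates. No noise level or effective rank enters the bound.

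\paragraph{Reproducibility and identifiability.}
Agreement between samples is different from agreement with the population. The two have different thresholds, and we determine both. The ratio $\hl_k/\hl_{k+1}$ must exceed $1$ for the first and $2$ for the second.

\paragraph{Contributions.}
\begin{itemize}
\item[(i)] \textbf{Reproducibility.} We prove the \emph{Relative Gap Principle}, a finite-sample guarantee for arbitrary i.i.d.\ features whose conditions are all observable (Theorem~\ref{thm:main}).
\item[(ii)] \textbf{Identifiability.} Under a directional fourth-moment condition we obtain polynomial dependence on the accuracy, and we bound the angle to the population eigenspace and the probe's risk. A refined statistic recovers the exact Gaussian overlap (Theorem~\ref{thm:pop}, Corollary~\ref{cor:risk}).
\item[(iii)] \textbf{Sharpness.} Explicit examples show that the bound and the threshold $2$ cannot be improved, and that the principle fails for sums of matrices of higher rank (Section~\ref{sec:examples}).
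\end{itemize}

\section{Related Work}

\paragraph{Background.}
Choosing components at a drop in the spectrum goes back to the scree test \citep{cattell}. Ratios of consecutive eigenvalues consistently select the number of factors in factor models \citep{ahn}. Huang \citep{huang} connects eigengaps to probe reliability through the Davis--Kahan theorem \citep{dk}, matrix concentration and a margin condition. We adopt that setting.

\paragraph{Perturbation and resampling.}
Perturbation bounds for empirical eigenspaces are known for bounded features \citep{zwald}, for Gaussian data \citep{kl}, and under moment and relative-rank conditions \citep{jw}. Dinh, Le and Ho \citep{dinh} treat effective rank $o(n)$ under eighth moments and concentration of quadratic forms. These results apply when a population measure of the noise is small. Resampling does not directly remove this restriction. The bootstrap for PCA can fail in high dimension \citep{ekp}, and black-box tests of algorithmic stability have little power unless the data far exceed the training size \citep{kim}.

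\paragraph{Random matrix analyses.}
In spiked models an eigenvalue leaves the bulk exactly when its eigenvector becomes informative \citep{bbp,paul,bgn,bkyy}. The overlap can then be estimated from the sample spectrum \citep{mestre,optshrink}. Chandak and Yun \citep{chandak} compute the limiting alignment between independent samples in this setting. In factor models with dimension far above the sample size, the angular error is estimated by comparing the average trailing eigenvalue with the leading ones \citep{yata,bernstein}. This is the closest precedent for the form of our bound, and our extremal example comes from that regime. Recent work relaxes the model to concentration of quadratic forms \citep{ma}, or to matrices that are close to a free model \citep{bcsv}.

\paragraph{Position of this work.}
All of these guarantees assume something about the law of the features. To our knowledge, Theorem~\ref{thm:main} is the first lower bound on the overlap of empirical eigenspaces that holds for every law and is informative at every fixed relative gap. The tools we borrow are leave-one-out resolvent identities \citep{sb}, the use of Talagrand's inequality \citep{talagrand} for eigenvalues \citep{akv}, and the idea of counting eigenvalues by continuity, familiar from exact separation \citep{bs}. The new steps are a forbidden band for conditional spectral projectors, a martingale that carries the count, and a reduction that removes all moment assumptions.

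\section{Preliminaries}

\paragraph{Data and representation.}
Let $h_1,\dots,h_n$ be independent copies of a feature vector $h\in\R^d$, and fix $1\le k<d$. A prime marks a quantity computed from a second, independent sample of the same size and law. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

\paragraph{Fisher operator and subspace.}
When it exists, $\Gamma=\E hh^\top$ is the Fisher operator of \citep{huang}. Its top-$k$ eigenspace is $U$, and $\gap(\Gamma)=\lambda_k(\Gamma)-\lambda_{k+1}(\Gamma)$. We use the same letter for a subspace and for a matrix whose columns are an orthonormal basis of it. The largest principal angle between two subspaces is $\Theta$.

\paragraph{Empirical estimate.}
Let $\widehat\Gamma=n^{-1}\sum_ih_ih_i^\top$ have eigenvalues $\hl_1\ge\hl_2\ge\cdots$, padded with zeros. Its top-$k$ eigenspace is $\hU$, with projector $\hP$. For $k=1$ we write $u$ and $\hu$ for unit vectors spanning $U$ and $\hU$. The Gram matrix $K=(h_i^\top h_j/n)_{i,j}$ has eigenvalues $\hl_1,\dots,\hl_n$ and orthonormal eigenvectors $\phi_1,\dots,\phi_n$. Define
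\[
\hr=\frac{\hl_{k+1}}{\hl_k},\qquad
\reff=\frac1{\hl_k}\max_{i\le n}
\frac{\sum_{l=k+1}^n\hl_l\,\phi_l(i)^2\,(\hl_k-\hl_l)^{-2}}
{\sum_{l=k+1}^n\phi_l(i)^2\,(\hl_k-\hl_l)^{-2}} .
\]
The second statistic replaces $\hl_{k+1}$ by a weighted mean of the trailing eigenvalues, so $\reff\le\hr$.

\paragraph{Score concentration.}
Put
\[
\widehat\tau=\frac1n\Big(\sum_{i=1}^n|\hP h_i|^4\Big)^{1/2},\qquad
\tau=\sup_{|v|=1}\Big(\frac{\E(v^\top h)^4}{n}\Big)^{1/2}\in[0,\infty].
\]
For $k=1$ we have $(\widehat\tau/\hl_1)^2=\sum_i\phi_1(i)^4$, the uncentered sample kurtosis of the leading scores divided by $n$. The number $\tau$ bounds the standard error of the empirical second moment in one fixed direction.

\paragraph{Notation.}
Table~\ref{tab:notation} lists the main quantities.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Quantity & Meaning & Observable\\
\midrule
$1-\hr$ & relative eigengap of the sample & yes\\
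$1-\reff$ & refined relative eigengap & yes\\
$\widehat\tau/\hl_k$ & concentration of the leading scores & yes\\
$\tau$ & sampling error in a single direction & no\\
$\Delta=\|\widehat\Gamma-\Gamma\|$ & sampling error over all directions & no (not needed)\\
\bottomrule
\end{tabular}
\caption{Quantities used in Section~\ref{sec:principle}, with the error $\Delta$ of SIP for comparison.}
\label{tab:notation}
\end{table}

\section{Relative Gap Principle}\label{sec:principle}

\paragraph{Opening.}
Sampling noise can move eigenvalues a long way, and it can open a gap that the population lacks. We show that it cannot build, out of many observations, an isolated leading subspace unrelated to the one it builds next time.

\subsection{Condensed Conditions}
Both conditions are events, and both depend on a level $\eta>0$.
\begin{itemize}
\item \textbf{(D) Diffuse scores.} $\hl_k>\hl_{k+1}$ and $\widehat\tau\le\eta\hl_k$.
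\item \textbf{(F) Fourth moments.} $\tau\le\eta\hl_k$.
\end{itemize}
Condition (D) is checked on the sample, and it is the only condition in Theorem~\ref{thm:main}. If $\E(v^\top h)^4\le\varkappa\,(v^\top\Gamma v)^2$ for all $v$, then $\tau\le\lambda_1(\Gamma)\sqrt{\varkappa/n}$. Thus (F) allows any dimension, and it allows kurtosis $o(n)$ when $\lambda_1(\Gamma)/\hl_k$ is bounded.

\subsection{Theorems}

\begin{theorem}[Relative Gap Principle]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $0<\eps\le1/2$ and $\eta=\exp(-(k/\eps)^C)$. For every $n$, every $d>k$ and every law of $h$, there is a deterministic $k$-dimensional subspace $V$ such that, with probability at least $1-\eps$, both of the following hold.
\begin{enumerate}
\item \textbf{Subspace concentration.} If the sample satisfies \textup{(D)}, then
\[
\sin^2\Theta(\hU,V)\le\hr+\eps .
\]
\item \textbf{Reproducibility.} If both samples satisfy \textup{(D)}, then
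\[
\cos\Theta(\hU,\hU')\ge1-\max\{\hr,\hr\,'\}-\eps .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Fourth moments]\label{thm:pop}
There is an absolute constant $C$ with the following property. Let $0<\eps\le1/2$ and $\eta=(\eps/k)^C$, and call a sample \emph{regular} if it satisfies \textup{(D)} and \textup{(F)}. For every $n$, $d>k$ and law of $h$, with probability at least $1-\eps$, both conclusions of Theorem~\ref{thm:main} hold for regular samples, and so do the following.
\begin{enumerate}
\item \textbf{Identifiability.} If the sample is regular and $\hr\le\frac12-\eps$, then $\gap(\Gamma)>0$ and
\begin{equation}\label{eq:ident}
\max\Big\{\sin^2\Theta(\hU,U),\ \frac{\lambda_{k+1}(\Gamma)}{\lambda_k(\Gamma)}\Big\}
\ \le\ \omega:=\frac{\hl_{k+1}}{\hl_k-\hl_{k+1}}+\eps\ <\ 1 .
\end{equation}
\item \textbf{Agreement of scores.} If $k=1$, both samples are regular and $r=\max\{\hr,\hr\,'\}$, then the uncentered correlation of the two scores on a new input satisfies
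\[
\frac{|\hu^\top\Gamma\hu'|}{(\hu^\top\Gamma\hu)^{1/2}(\hu'^\top\Gamma\hu')^{1/2}}
\ \ge\ \frac{(1-r)^2}{(1-r)^2+r^2}-\eps .
\]
\item \textbf{Refinement.} If both samples are regular and $\hr,\hr\,'\le1-\eps$, then the principal angles $\theta_1,\dots,\theta_k$ between $\hU$ and $\hU'$ satisfy
\[
\frac1k\sum_{l=1}^k\cos\theta_l\ \ge\ 1-\reff-\eps .
\]
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch.}
Scale so that $\hl_k\approx1$ and $\hl_{k+1}\approx a$.\\
Step 1 (counting): Talagrand's inequality shows that few eigenvalues exceed $a$, even on average over all samples.\\
Step 2 (geometry): Given the first $j$ observations, the mean resolvent of $\widehat\Gamma$ is close to a corner of the resolvent of a positive operator whose complementary block is at most $a$. Positivity forces each eigenvalue of the conditional mean $Q_j$ of the smoothed projector to be near $0$ or at least about $1-a$.\\
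Step 3 (continuity): Under (D) the martingale $Q_j$ has small jumps, so no eigenvalue crosses the band. Since $Q_n=\hP$ has $k$ eigenvalues above the band, so does the deterministic matrix $Q_0$. These eigenvalues approximate the cosines between replicates.\\
Step 4 (moments): Steps 2 and 3 need $\tau$ to be small. If (D) has non-negligible probability, this can be arranged by discarding a fixed set that contains a bounded number of observations.\\
Appendix~\ref{app:proofs} contains the full proofs.

\begin{corollary}[Risk bound]\label{cor:risk}
Suppose \eqref{eq:ident} holds. Let $w\in U$ satisfy $\E(w^\top h)^2=1$ and the margin condition $\Pr(|w^\top h|\le t)\le C_0t^\kappa$ for all $t>0$. Let $\widehat w\in\hU$ be the vector whose projection on $U$ is $w$. Then, for a new input $h$,
\[
\Pr\{\sign(\widehat w^\top h)\ne\sign(w^\top h)\}
\le(C_0+1)\Big(\frac{\omega^2}{1-\omega}\Big)^{\kappa/(\kappa+2)} .
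\]
\end{corollary}

\begin{proof}
The vector $\widehat w-w$ lies in $U^\perp$ and has norm at most $|w|\tan\Theta(\hU,U)$. Also $|w|^2\le1/\lambda_k(\Gamma)$. Hence $\E((\widehat w-w)^\top h)^2\le e:=\omega^2/(1-\omega)$. The signs differ with probability at most $C_0t^\kappa+e/t^2$. Take $t=e^{1/(\kappa+2)}$.
\end{proof}

For $k=1$, $\sign(\widehat w^\top h)$ is the plug-in probe of \citep{huang} with its sign aligned.

\section{Interpreting and Applying the Relative Gap Principle}

\paragraph{Geometric interpretation.}
Up to $\eps$, each unit vector of $\hU$ keeps a fraction $1-\hr$ or more of its squared length in a fixed subspace $V$. The remainder is nearly orthogonal to anything computed from independent data. Replicates therefore agree through $V$. The subspace $V$ depends on $n$ and need not be close to $U$.

\paragraph{Finite-sample behavior.}
Suppose $k$ is fixed and $\widehat\tau/\hl_k$ is polynomially small in $n$. Theorem~\ref{thm:main} then has error $\eps=(\log n)^{-c}$ for some $c>0$. If $\tau/\hl_k$ is also polynomially small, Theorem~\ref{thm:pop} has error $n^{-c}$, and $k$ may grow as a small power of $n$. Neither rate involves $d$.

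\paragraph{Practical use.}
One eigendecomposition gives every statistic needed, and no data are held out (Appendix~\ref{app:guide}). Since the law is arbitrary, Theorem~\ref{thm:main} also covers features that have been clipped or normalized by any fixed rule.

\paragraph{Limitations.}
We have not optimized $C$, and the proof does not give a usable numerical cutoff for (D) at ordinary sample sizes. The conditions are sufficient but not necessary. The observations must be i.i.d., and the second moment is uncentered.

\section{Exactly Solvable Examples}\label{sec:examples}

\paragraph{Purpose.}
The examples below show which parts of the theorems cannot be improved. In all of them $k=1$, and limits are in probability as $n\to\infty$.

\subsection{Geometry: The Bound and the Threshold 2 Are Sharp}
Fix $r\in(0,1)$ and let $d=n^3+2$. Let $\xi$ be uniform on the unit sphere of $\operatorname{span}(e_3,\dots,e_d)$. With independent fair signs, let
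\[
h=\pm\sqrt{2(1-r)}\,e_1+\sqrt{nr}\,\xi\qquad\text{or}\qquad h=\pm\sqrt{2r}\,e_2,
\]
each with probability $1/2$. The kurtosis is bounded, $\tau=O(n^{-1/2})$, and
\[
\Gamma=\operatorname{diag}\big(1-r,\ r,\ \tfrac{r}{2n^2},\dots,\tfrac r{2n^2}\big).
\]

The Gram matrix has one block for each type of observation. Let $\varsigma_1,\varsigma_2$ be the two sign vectors, normalized to unit length. Up to $o(1)$ in operator norm, the blocks are $(1-r)\varsigma_1\varsigma_1^\top+rI$ and $r\varsigma_2\varsigma_2^\top$. Hence $\hl_1\to1$, $\hl_2\to r$ and $\phi_1=\varsigma_1+o(1)$, so $\widehat\tau\to0$. Moreover $\hu\perp e_2$ and
\[
\hu=\sqrt{1-r}\,e_1+\sqrt r\,\bar\xi+o(1),
\]
where $\bar\xi$ is uniform on the same sphere as $\xi$.

It follows that $|\hu^\top\hu'|\to1-r$, and that $(v^\top\hu)^2\le1-r+o(1)$ for any deterministic unit vector $v$. \emph{Both bounds of Theorem~\ref{thm:main} are attained for every $r$.} If $r=1/2$, then $\gap(\Gamma)=0$. If $r>1/2$, then $u=e_2$ and $\hu\perp u$. \emph{So no ratio $\hl_1/\hl_2\le2$ certifies identifiability}, even with bounded kurtosis.

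\subsection{Gaussian Features: The Refinement Is Exact}
Let $h\sim N(0,I+\sigma uu^\top)$, with $d/n\to\gamma>0$ and $\sigma>\sqrt\gamma$. It is known \citep{paul,bgn} that
\[
\hl_1\to z:=(1+\sigma)(1+\gamma/\sigma),\qquad
\hl_2\to(1+\sqrt\gamma)^2<z,\qquad
(\hu^\top u)^2\to q:=\frac{1-\gamma/\sigma^2}{1+\gamma/\sigma}.
\]
Rotational symmetry about $u$ gives $|\hu^\top\hu'|\to q$.

The eigenbasis of $K$ may be taken Haar distributed and independent of the eigenvalues. So $\widehat\tau\to0$, and by concentration on the sphere the sums defining $\reff$ converge uniformly in $i$. Thus $1-\reff\to-m(z)/(zm'(z))$, where $m(z)$ is the integral of $(z-t)^{-1}$ against the limiting spectrum of $K$. The Marchenko--Pastur equation $z=1/m+\gamma/(1-m)$ gives $m(z)=1/(1+\sigma)$, and differentiating it gives $1-\reff\to q$.

The refined bound is therefore exact throughout the supercritical phase. By comparison, $\Delta\ge2\sqrt\gamma+\gamma-o(1)$, so the SIP condition fails for all $\sqrt\gamma<\sigma<2\sqrt\gamma+\gamma$.

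\subsection{Heavy Tails: Both Samples Must Be Checked}
Let $h=ne_2$ with probability $1/n$, and $h=e_1$ otherwise. With probability tending to $e^{-1}(1-e^{-1})$, only the second sample contains the rare point. Then $\hr=0$, $\widehat\tau/\hl_1=n^{-1/2}$ and $\hr\,'\le1/n$, yet $\hu\perp\hu'$. Condition (D) cannot be dropped for either sample.

\subsection{Higher Rank: The Principle Fails}\label{sec:rank}
Let $p=n^3$ and let $\xi_1,\dots,\xi_n$ be independent uniformly chosen coordinate vectors of $\R^p$. Consider pairs $(v,Y)$ with $v\in\R^p$ and $Y$ a symmetric $p\times p$ matrix under the Frobenius norm. Put $B_i(v,Y)=v/\sqrt n+Y\xi_i$ and $S=\sum_iB_i^*B_i$. The summands are i.i.d.\ and positive semidefinite.

With probability tending to one, the $2n$ coordinate vectors of the two samples are distinct. Then
\[
B_iB_j^*y=y/n+\tfrac12\big(\delta_{ij}y+\xi_j\xi_i^\top y\big).
\]
On tuples $(y_i)$ in the span of the $\xi_j$, write $Z_{ij}=y_i^\top\xi_j$. The block matrix $(B_iB_j^*)$ acts there as $Z\mapsto n^{-1}\one\one^\top Z+\frac12(Z+Z^\top)$. Its eigenvalues are $2$ (simple), $1\pm2^{-1/2}$, $1$ and $0$. On the orthogonal complement they are $3/2$ and $1/2$.

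So $\lambda_2(S)/\lambda_1(S)=(2+\sqrt2)/4<1$. The top eigenvector of $S$ is $(\bar\xi,\bar\xi\bar\xi^\top)/\sqrt2$, where $\bar\xi=n^{-1/2}\sum_i\xi_i$. Each summand contributes exactly $2/n$ to its eigenvalue, so it is perfectly diffuse. Nevertheless the two samples give orthogonal eigenvectors. Independence and small influence alone do not imply the principle.

\section{Discussion and Future Directions}

\paragraph{What replication shows.}
Agreement between independent runs is often read as evidence about the population. The first example shows that this reading can fail whenever $1<\hl_k/\hl_{k+1}\le2$. There, noise inflates the directions used by noisier observations, and it does so in every run.

\paragraph{Extending the principle.}
We do not know whether $\eta$ can be polynomial in $\eps/k$ without (F). The bound \eqref{eq:ident} has the right threshold and the right first-order term as $\hr\to0$, but we have not determined the optimal curve in between. Fisher information matrices of multi-output models are sums of terms of higher rank. By Section~\ref{sec:rank}, an extension to them must restrict that rank or strengthen (D).

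\section{Conclusion}

For any i.i.d.\ features, a relative eigengap carried by many observations bounds the agreement between replicates from below, and the bound is sharp. With a fourth-moment condition, an eigenvalue ratio above $2$ also identifies the population subspace up to an explicit angle. Neither conclusion requires an estimate of the operator-norm error.

\appendix
\section{Formal Statements and Proofs}\label{app:proofs}

\subsection{Conventions and cited results}

Write $x_i=h_i/\sqrt n$, $S=\widehat\Gamma=\sum_ix_ix_i^\top$ and $S_i=S-x_ix_i^\top$. Then
\[
\tau^2=n\sup_{|v|=1}\E(v^\top x_1)^4,\qquad
\widehat\tau^2=\sum_i|\hP x_i|^4,\qquad
|\hP x_i|^2=\sum_{l\le k}\hl_l\phi_l(i)^2 .
\]
Let $\mu_i=\sum_l\phi_l(i)^2\delta_{\hl_l}$ be the spectral measure of $K$ at index $i$. For $a\ge0$, let $N(a)$ be the number of eigenvalues of $S$ above $a$. Then $\sum_i\mu_i((a,\infty))=N(a)$.

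\paragraph{Parameters.}
Put
\[
\delta=\eps/30,\qquad s=c_0\eps^2,\qquad m=2k+4s^{-2}\log(1/\delta),\qquad b_l=1-(4-l)s\quad(0\le l\le3),
\]
and $b=b_2$. Here $c_0$ is a small absolute constant. In this appendix $C$ and $O(\cdot)$ denote numerical constants that do not depend on $c_0$. We write $X\lesssim Y$ if $X\le(k/\eps)^{C'}Y$ for an absolute constant $C'$, which may depend on $c_0$. A \emph{small power} is a number $(\eps/k)^{C'}$ with $C'$ a sufficiently large absolute constant.

\paragraph{Test functions.}
For $l=1,2,3$, let $f_l$ be smooth and nondecreasing, equal to $0$ below $b_{l-1}$ and to $1$ above $b_l$. Put $f=f_2$ and $\chi=f_1-f_3$. Then $\chi\ge0$, and $\chi=1$ on $[b_1,b_2]$. For $l=0,1$, let $g_l$ be smooth, equal to $t^l(1-t)^{-2}$ on $[0,1-\eps/2]$ and to $0$ above $1-\eps/4$. We call these the \emph{test functions}. We choose them so that each agrees on $[0,\infty)$ with a constant plus a smooth function supported in $(-2,2)$ whose $C^7$ norm is $\lesssim1$.

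Resolvents are taken at points $z$ with $|\operatorname{Re}z|\le2$ and $0<y:=|\operatorname{Im}z|\le1$.

\paragraph{Cited results.}
\begin{itemize}
\item \emph{Helffer--Sj\"ostrand formula} \citep[Ch.~2]{davies}. For each test function $g$ there are a constant $c_g$ and a complex measure $\mathfrak m_g$ on this set of points such that, for every bounded operator $H\succeq0$,
\begin{equation}\label{eq:hs}
g(H)=c_gI+\int(z-H)^{-1}\,\mathfrak m_g(dz),\qquad\int y^{-6}\,|\mathfrak m_g|(dz)\lesssim1 .
\end{equation}
In particular $\|g(H)-g(H')\|\lesssim\|H-H'\|$ for $H,H'\succeq0$.
\item \emph{Efron--Stein inequality} \citep[Ch.~3]{blm}. If $Z$ is a function of independent variables and $Z_i$ does not depend on the $i$th one, then $\Var Z\le\sum_i\E|Z-Z_i|^2$.
\item \emph{Talagrand's inequality} \citep{talagrand}. For an event $\mathcal A$ in a product space, let
\[
d_{\mathcal A}(x)=\sup_{p\ge0,\,|p|\le1}\ \inf_{x'\in\mathcal A}\ \sum_ip_i\one\{x_i\ne x_i'\}.
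\]
Then $\E e^{d_{\mathcal A}^2/4}\le1/\Pr(\mathcal A)$. Hence $\E d_{\mathcal A}^2\le4\log(1/\Pr(\mathcal A))$.
\item \emph{Mallows' inequality} \citep{mallows}. Multinomial counts satisfy $\Pr(\bigcap_l\{N_l\le c_l\})\le\prod_l\Pr(N_l\le c_l)$.
\end{itemize}

\subsection{Counting large eigenvalues}

\begin{lemma}\label{lem:count}
Let the law be arbitrary, and suppose $\Pr(\hl_j\le c)\ge\delta$.
\begin{enumerate}
\item[(a)] If $j=k+1$, then $\E N(c/(1-s))\le m$.
\item[(b)] If $j=k$, then $\Pr\big(\textup{(D) holds and }\hl_k>c/(1-s)\big)\le4\eta^2s^{-2}\log(1/\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal A=\{\hl_j\le c\}$. Fix a sample with $\hl_N>c/(1-s)$ for some $N\geq1$. Put $\Pi=\sum_{l\le N}\phi_l\phi_l^\top$ and $p_i=\Pi_{ii}$. Take any sample in $\mathcal A$, and let $\cI$ be the set of indices where the two samples differ.

On the range of $\Pi$, the quadratic form $\phi\mapsto\sum_{i\in\cI}\phi(i)^2$ has trace $p(\cI)=\sum_{i\in\cI}p_i$. So it is at most $s|\phi|^2$ on a subspace of dimension at least $N-p(\cI)/s$. Let $\phi$ be a unit vector in that subspace, and let $\phi^\circ$ be $\phi$ with the coordinates in $\cI$ set to zero. Since $K\succeq\hl_N\phi\phi^\top$ and $|\phi^\circ|^2\ge1-s$,
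\[
(\phi^\circ)^\top K\phi^\circ\ge\hl_N|\phi^\circ|^4>c\,|\phi^\circ|^2 .
\]
The left side is the same for both samples, and $\phi\mapsto\phi^\circ$ is injective on the subspace. The sample in $\mathcal A$ has at most $j-1$ eigenvalues above $c$. Hence $N-p(\cI)/s\le j-1$, and therefore
\[
s(N-j+1)\le|p|\,d_{\mathcal A}.
\]

For (a), take $N=N(c/(1-s))$. Since $|p|^2\le N$, we get $N\le k+\sqrt N\,d_{\mathcal A}/s$, so $N\le2k+d_{\mathcal A}^2/s^2$. For (b), take $N=k$. Under (D) we have $|p|\le\widehat\tau/\hl_k\le\eta$, so $d_{\mathcal A}\ge s/\eta$. Both claims now follow from the bound on $\E d_{\mathcal A}^2$.
\end{proof}

\subsection{The forbidden band}

In this subsection and the next we assume
\begin{equation}\label{eq:standing}
|x_i|^2\le2,\qquad\tau\le1,\qquad0<a\le1-\eps/2 .
\end{equation}
Let $\E_j$ and $\Var_j$ denote mean and variance with $x_1,\dots,x_j$ held fixed. Put $G=(z-S)^{-1}$ and $G_i=(z-S_i)^{-1}$. The Sherman--Morrison formula gives
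\begin{equation}\label{eq:sm}
\begin{gathered}
G-G_i=w_iG_ix_ix_i^\top G_i,\qquad x_i^\top G=w_ix_i^\top G_i,\\
w_i=\frac1{1-x_i^\top G_ix_i}=1+x_i^\top Gx_i=\int\frac{z}{z-t}\,\mu_i(dt).
\end{gathered}
\end{equation}
Both $|w_i|$ and $1/|w_i|$ are therefore at most $3/y$.

\begin{lemma}[fluctuations]\label{lem:fluct}
Let $v,v'$ depend only on $x_1,\dots,x_j$ and have norm at most $2$. For $i>j$,
\[
\Var_j(v^\top Gv')\le\frac{C\tau^2}{y^{6}},\qquad
\|\E_j(G-G_i)\|\le\frac{C\tau}{\sqrt n\,y^3},\qquad
\Var_j(w_i\mid x_i)\le\frac{C\tau^2}{y^{6}} .
\]
Consequently, for each test function $g$,
\[
\Var_j(v^\top g(S)v')\lesssim\tau^2,\qquad
\|\E_j[g(S)-g(S_i)]\|\lesssim\tau,\qquad
\Var_j(\mu_i(g)\mid x_i)\lesssim\tau^2 .
\]
\end{lemma}

\begin{proof}
For fixed complex vectors $p,p'$, the Cauchy--Schwarz and Minkowski inequalities give
\[
n\,\E|p^\top x_i|^2|p'^\top x_i|^2\le\tau^2|p|^2|p'|^2.
\]
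Since $G_i$ does not depend on $x_i$, \eqref{eq:sm} shows that the integral of $|v^\top(G-G_i)v'|^2$ over $x_i$ is at most $C\tau^2/(ny^6)$. This gives the second bound, and the first follows by Efron--Stein. The third is the first with $x_i$ also held fixed and $v=v'=x_i$. The consequences follow from \eqref{eq:hs} and Minkowski's inequality, using $\int(z-t)^{-1}\mu_i(dt)=w_i/z$ for the last one.
\end{proof}

\paragraph{The dilation.}
Fix $j$ and $x_1,\dots,x_j$, and let $A=\sum_{i\le j}x_ix_i^\top$. Define a finite measure on pairs $(x,t)$ by
\[
\pi=\sum_{i>j}\E_j[\delta_{x_i}\otimes\mu_i].
\]
Let $\cL$ be the $L^2$ space of the restriction of $\pi$ to $\{t\le a\}$, and let $D$ be multiplication by $t$ on $\cL$. Define $T_0:\R^d\to\cL$ by $(T_0v)(x,t)=x^\top v$, and put $T(v,\xi)=T_0v+D^{1/2}\xi$. On $\R^d\oplus\cL$ set
\[
\cH_j=(A\oplus0)+T^*T=
\begin{pmatrix}A+\Gamma_0&T_0^*D^{1/2}\\ D^{1/2}T_0&D\end{pmatrix},
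\qquad\Gamma_0=T_0^*T_0=\int_{t\le a}xx^\top d\pi .
\]
This is a bounded operator with $\cH_j\succeq0$ and $0\preceq D\preceq aI$. Let $J$ be the inclusion of $\R^d$ into $\R^d\oplus\cL$.

The omitted part $\Gamma_>=\int_{t>a}xx^\top d\pi$ is small. With $m_j=\E_jN(a)$, Cauchy--Schwarz and $\mu_i((a,\infty))\le1$ give, for every unit vector $v$,
\begin{equation}\label{eq:tail}
v^\top\Gamma_>v=\E_j\sum_{i>j}(v^\top x_i)^2\mu_i((a,\infty))\le\tau\sqrt{m_j}.
\end{equation}

\begin{lemma}[approximation]\label{lem:dilation}
For each test function $g$,
\[
\|\E_jg(S)-J^*g(\cH_j)J\|\lesssim\tau(1+\sqrt{m_j}).
\]
\end{lemma}

\begin{proof}
We complexify all spaces. By the Schur complement formula,
\[
M:=J^*(z-\cH_j)^{-1}J=(z-A-\Sigma_0(z))^{-1},\qquad
\Sigma_0(z)=\int_{t\le a}\frac z{z-t}\,xx^\top d\pi .
\]
Note that $M^\top=M$ and $\|M\|\le1/y$. Put $\bar G=\E_jG$ and $\bar w_i=\E_j[w_i\mid x_i]$, and let
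\[
\Sigma=\sum_{i>j}\E_j[w_ix_ix_i^\top]=\int\frac z{z-t}\,xx^\top d\pi .
\]
From $(z-S)G=I$ and \eqref{eq:sm} we get $(z-A)\bar G-I=\sum_{i>j}\E_j[w_ix_ix_i^\top G_i]$. Since $G_i$ is independent of $\bar w_ix_ix_i^\top$, it follows that $\bar G-M=M(R_1+R_2+R_3)$, where
\begin{align*}
R_1&=\sum_{i>j}\E_j[(w_i-\bar w_i)x_ix_i^\top G_i],\\
R_2&=\sum_{i>j}\E_j[w_ix_ix_i^\top]\,(\E_jG_i-\bar G),\qquad
R_3=(\Sigma-\Sigma_0(z))\bar G .
\end{align*}
We have $\|\E x_ix_i^\top\|\le\tau/\sqrt n$, so Lemma~\ref{lem:fluct} gives $\|R_2\|\le C\tau^2y^{-4}$. By \eqref{eq:tail}, $\|R_3\|\le C\tau\sqrt{m_j}\,y^{-2}$.

For $R_1$, take complex unit vectors $v,v'$. Cauchy--Schwarz and the bound on $\Var_j(w_i\mid x_i)$ give
\[
|v^\top MR_1v'|\le\frac{C\tau}{y^{3}}
\Big(\sum_{i>j}\E|x_i^\top Mv|^2\Big)^{1/2}
\Big(\E_j\sum_{i>j}|x_i^\top G_iv'|^2\Big)^{1/2}.
\]
We bound both sums using $\sup_{t\ge0}t/|z-t|^2\le Cy^{-2}$. By \eqref{eq:sm},
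\[
\sum_i|x_i^\top G_iv'|^2\le9y^{-2}\,|S^{1/2}Gv'|^2\le Cy^{-4}.
\]
For the first sum, write $\psi=(z-\cH_j)^{-1}Jv=(Mv,\xi)$. Then
\[
\|T_0Mv\|\le\|T\psi\|+\|D^{1/2}\xi\|\le\|\cH_j^{1/2}\psi\|+\|\psi\|\le C/y .
\]
The first sum equals $\|T_0Mv\|^2+|\Gamma_>^{1/2}Mv|^2$, which is at most $C(1+\sqrt{m_j})y^{-2}$.

Altogether $\|\bar G-M\|\le C\tau(1+\sqrt{m_j})y^{-6}$. Now apply \eqref{eq:hs}.
\end{proof}

\begin{lemma}[forbidden band]\label{lem:band}
Let $c>a$, and let $\Pi$ be the spectral projector of $\cH_j$ on $[c,\infty)$. Every unit vector $(v,\xi)$ in its range satisfies $\|\xi\|^2\le a/c$. Consequently $\Pi$ has finite rank, $J^*\Pi J$ has the same rank, and the nonzero eigenvalues of $J^*\Pi J$ lie in $[1-a/c,1]$.
\end{lemma}

\begin{proof}
Let $P_\cL$ be the projector onto $\cL$. Compressing $\cH_j\succeq c\Pi$ to $\cL$ gives $cP_\cL\Pi P_\cL\preceq D\preceq aI$. Thus $\|P_\cL\Pi\|^2\le a/c$, and so $\Pi JJ^*\Pi\succeq(1-a/c)\Pi$. The operators $\Pi JJ^*\Pi$ and $J^*\Pi J$ have the same nonzero eigenvalues.
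\end{proof}

\subsection{The count is conserved}

\begin{lemma}[deleting an observation]\label{lem:delete}
$\|f(S)-f(S_i)\|\lesssim(x_i^\top f_1(S)x_i)^{1/2}$.
\end{lemma}

\begin{proof}
Write $x_i=x^-+x^+$, where $x^+=\one_{(b_1,\infty)}(S)x_i$. Then $|x^+|^2\le x_i^\top f_1(S)x_i$. The matrix $S^\circ=S-x^-(x^-)^\top$ agrees with $S$ on the spectral subspace above $b_1$. On the complement it equals the compression of $S_i$, and it lies between $0$ and $b_1I$. Hence $f(S^\circ)=f(S)$. Finally $\|S^\circ-S_i\|\le2|x_i||x^+|$, and $f$ is operator Lipschitz by \eqref{eq:hs}.
\end{proof}

\begin{proposition}\label{prop:core}
Let $\eta_0$ be at most a suitable small power. Assume \eqref{eq:standing}, $\tau\le\eta_0$ and $\E N(a)\le m$. Assume also that the event
\[
\cG=\big\{\hl_k\ge b_3,\ \ \hl_{k+1}\le b_0,\ \ \max_i|\hP x_i|^2\le\eta_0\big\}
\]
has probability at least $\delta$. Then the spectral projector $\Pi$ of $\cH_0$ on $[b,\infty)$ has rank exactly $k$. The matrix $Q=J^*\Pi J$ has $k$ nonzero eigenvalues, all in $[1-a/b,1]$, and
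\[
\E|v^\top(f(S)-Q)v'|^2\lesssim\eta_0^2\qquad\text{for all }|v|,|v'|\le1 .
\]
\end{proposition}

\begin{proof}
Let $\zeta\le\eps/32$ be a small power, fixed in Step 3. We choose $\eta_0\le\zeta/2$ afterwards. None of the implicit constants below depends on $\zeta$ or $\eta_0$. Put $Q_j=\E_jf(S)$.

\medskip\noindent\textbf{Step 1: a good outcome exists.}
Let $j_\star$ be the first $j\in\{0,\dots,n\}$ at which one of the following holds, and let $j_\star=\infty$ if there is none:
\[
\text{(i) }m_j>4m/\delta;\qquad
\text{(ii) }\|\E_j\chi(S)\|>\zeta;\qquad
\text{(iii) }j\ge1\text{ and }x_j^\top\E_j[f_1(S)]x_j>\zeta .
\]
By Doob's maximal inequality, (i) ever holds with probability at most $\delta/4$.

On $\cG$ we have $f_1(S)=f(S)=\hP$ and $\chi(S)=0$. Suppose $j_\star=j$ and (ii) or (iii) holds. Then there are $g\in\{\chi,f_1\}$ and a vector $v$, both determined by $x_1,\dots,x_j$, such that $\E_jv^\top g(S)v>\zeta$ while $v^\top g(S)v\le\zeta/2$ on $\cG$. In case (ii), $v$ is a top unit eigenvector of $\E_j\chi(S)$. In case (iii), $v=x_j$. By Lemma~\ref{lem:fluct} and Chebyshev's inequality, the conditional probability of $\cG$ is then $\lesssim\eta_0^2/\zeta^2$. This is at most $\delta/4$ when $\eta_0$ is small.

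The events $\{j_\star=j\}$ are disjoint, so $\Pr(\cG\cap\{j_\star\le n\})\le\delta/2$. We may therefore fix an outcome in $\cG$ with $j_\star=\infty$.

\medskip\noindent\textbf{Step 2: the band is empty at every time.}
Since (i) fails, the error in Lemma~\ref{lem:dilation} is $\lesssim\eta_0$ for all $j$. We take $\eta_0$ so small that this error is at most $\eps/32$. Note that $1-a/b_1\ge\eps/4$.

Suppose $\cH_j$ had spectrum in $[b_1,b_2]$. By Lemma~\ref{lem:band}, it would have a unit eigenvector $(v,\xi)$ there with $|v|^2\ge\eps/4$. Then $J^*\chi(\cH_j)J\succeq vv^\top$, so $\|\E_j\chi(S)\|\ge\eps/4-\eps/32>\zeta$. This is impossible because (ii) fails.

Thus $f(\cH_j)$ is the spectral projector of $\cH_j$ on $[b,\infty)$. By Lemmas~\ref{lem:dilation} and~\ref{lem:band}, $Q_j$ has no eigenvalue in $(\eps/32,7\eps/32)$. The number of its eigenvalues above this band equals the rank of $f(\cH_j)$.

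\medskip\noindent\textbf{Step 3: no eigenvalue jumps the band.}
Since $S_j$ does not depend on $x_j$,
\[
Q_j-Q_{j-1}=\E_j[f(S)-f(S_j)]-\E_{j-1}[f(S)-f(S_j)].
\]
The first term has norm $\lesssim\sqrt\zeta$, by Lemma~\ref{lem:delete}, Jensen's inequality and the failure of (iii). The second has norm $\lesssim\eta_0\le\zeta$, by Lemma~\ref{lem:fluct}. Choose $\zeta$ so that $\|Q_j-Q_{j-1}\|\le\eps/16$, which is less than the width of the band.

By Weyl's inequality, the number of eigenvalues above the band is the same for all $j$. At $j=n$ it is $k$, because $Q_n=\hP$. Hence $f(\cH_0)=\Pi$ has rank $k$. Since $\cH_0$ is deterministic, this conclusion does not depend on the chosen outcome. The remaining claims follow from Lemmas~\ref{lem:fluct}, \ref{lem:dilation} and~\ref{lem:band} at $j=0$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:pop}}

The law is now arbitrary. Let $\eta_0$ be a small power for which Proposition~\ref{prop:core} applies. We will decrease it finitely many times, and $\eta$ is chosen after $\eta_0$.

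\medskip\noindent\textbf{Step 1: fixing the scale.}
Let $\cE_0$ be the event that $\hr\le1-\eps$ and (D) holds. For Theorem~\ref{thm:pop}, include (F) in $\cE_0$ as well. Each assertion is trivial unless the samples it involves lie in $\cE_0$.

Define the quantiles $\lambda_j^\circ=\inf\{c:\Pr(\hl_j\le c)\ge\delta\}$. They satisfy $\Pr(\hl_j\le\lambda_j^\circ)\ge\delta\ge\Pr(\hl_j<\lambda_j^\circ)$. Put
\[
\cE=\cE_0\cap\big\{\lambda_k^\circ\le\hl_k\le\lambda_k^\circ/(1-s),\ \ \hl_{k+1}\ge\lambda_{k+1}^\circ\big\}.
\]
By Lemma~\ref{lem:count}(b), $\Pr(\cE_0\setminus\cE)\le3\delta$. If $\Pr(\cE)<\delta$, then $\Pr(\cE_0)\le4\delta$ and both theorems hold. So assume $\Pr(\cE)\ge\delta$. Then $\lambda_k^\circ>0$, and we rescale so that $\lambda_k^\circ=1$.

Set $a=\lambda_{k+1}^\circ+2s$ and $\rho=a/b$. Since $a\ge\lambda_{k+1}^\circ/(1-s)$, Lemma~\ref{lem:count}(a) gives $\E N(a)\le m$. On $\cE$,
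\begin{equation}\label{eq:scale}
1\le\hl_k\le1+2s,\qquad\max\{a,\hl_{k+1}\}\le1-\eps/2,\qquad\rho\le\hr+8s .
\end{equation}
Write $x_i^+=\hP x_i$ and $x_i^-=x_i-x_i^+$. On $\cE$ we also have
\begin{equation}\label{eq:split}
\sum_i|x_i^+|^4\le4\eta^2,\qquad\sum_ix_i^-(x_i^-)^\top\preceq I,\qquad\max_i|x_i|^2\le2 .
\end{equation}

\medskip\noindent\textbf{Step 2: removing the moment assumption.}
We construct a deterministic set $B\supseteq B_0:=\{|x|^2>2\}$ and put $\widetilde x_i=x_i\one\{x_i\notin B\}$. Tildes mark quantities computed from these i.i.d.\ vectors. We want them to satisfy the hypotheses of Proposition~\ref{prop:core}, and we want
\begin{equation}\label{eq:close}
\|f(\widetilde S)-\hP\|\le\eta_0\quad\text{on }\cE .
\end{equation}
Since $\widetilde S\preceq S$, the bound $\E\widetilde N(a)\le m$ is automatic.

For Theorem~\ref{thm:pop}, take $B=B_0$ and $\eta\le\eta_0/2$. Because (F) holds on the nonempty event $\cE$, we have $\widetilde\tau\le\tau\le\eta_0$. On $\cE$ no observation is changed and $\cG$ holds. This is all we need.

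For Theorem~\ref{thm:main}, put $\alpha=\eta_0^2/6$ and $L=\lceil5/\alpha^2\rceil$, and assume $\eta\le\alpha^2/8$.

\smallskip\emph{(a) Construction of $B$.}
On $\cE$ we have $|x_i^+|\le\alpha/2$. So for a unit vector $v$, $|v^\top x_i|\ge\alpha$ implies $|v^\top x_i^-|\ge\alpha/2$. By \eqref{eq:split}, fewer than $L$ observations satisfy this, whatever $v$ is.

Choose sets $B_1,B_2,\dots$ greedily. As long as there is a unit vector $v$ for which
\[
\{x:|v^\top x|\ge\alpha\}\setminus(B_0\cup\dots\cup B_{l-1})
\]
has probability at least $\alpha/n$, let $B_l$ be such a set. Cauchy--Schwarz gives $\widehat\tau\ge\hl_k/\sqrt n$, so $n\ge\eta^{-2}\ge L$. Hence each $B_l$ with $l\ge1$ contains at least $L$ observations with probability at least
\[
\binom nL\Big(\frac\alpha n\Big)^L\Big(1-\frac\alpha n\Big)^n\ \ge\ p_0:=\frac12\Big(\frac\alpha L\Big)^L .
\]
On $\cE$ none of them does. If $l$ sets have been chosen, Mallows' inequality gives $\delta\le(1-p_0)^l$. So the procedure stops after at most $p_0^{-1}\log(1/\delta)$ steps.

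Let $B$ be the union of $B_0$ and the chosen sets. On $\cE$, the set $\cI=\{i:x_i\in B\}$ has size at most $R:=Lp_0^{-1}\log(1/\delta)$. Note that $\log R\lesssim1$.

\smallskip\emph{(b) The new law has small $\widetilde\tau$.}
Fix a unit vector $v$. Since the procedure has stopped, $n\Pr(|v^\top\widetilde x_1|\ge\alpha)<\alpha$. As $|\widetilde x_1|^4\le4$,
\[
n\,\E(v^\top\widetilde x_1)^4\le4\alpha+\E Z,\qquad
Z=\sum_i(v^\top x_i)^4\one\{|v^\top x_i|<\alpha\}.
\]
The $i$th term of $Z$ is at most $16(v^\top x_i^+)^4+4\alpha^2(v^\top x_i^-)^2$, as one sees by comparing $|v^\top x_i^+|$ with $|v^\top x_i^-|$. So $Z\le5\alpha^2$ on $\cE$, by \eqref{eq:split}.

The terms of $Z$ are independent and lie in $[0,\alpha^4]$, so $\Var Z\le\alpha^4\E Z$. If $\E Z\ge10\alpha^2$, Chebyshev's inequality would give $\Pr(\cE)\le4\alpha^4/\E Z<\delta$. Hence $\widetilde\tau^2\le4\alpha+10\alpha^2\le\eta_0^2$.

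\smallskip\emph{(c) The eigenspace barely moves.}
On $\cE$, let $S^\circ=S-\sum_{i\in\cI}x_i^-(x_i^-)^\top$. It has the same top $k$ eigenpairs as $S$, and its other eigenvalues lie in $[0,\hl_{k+1}]$. So $f(S^\circ)=\hP$. By \eqref{eq:split},
\[
\|\widetilde S-S^\circ\|\le\sum_{i\in\cI}2|x_i||x_i^+|\le4R\sqrt\eta .
\]
Take $\eta=\exp(-(k/\eps)^{C'})$ with $C'$ large. Then $\lambda_k(\widetilde S)\ge b_3$ and $\lambda_{k+1}(\widetilde S)\le b_0$, so $f(\widetilde S)$ is the top-$k$ projector of $\widetilde S$. By the Lipschitz bound, $\|f(\widetilde S)-\hP\|\le\eta_0/4$. Hence $|f(\widetilde S)\widetilde x_i|^2\le\eta_0$ for all $i$. Thus \eqref{eq:close} holds and $\cE\subseteq\widetilde\cG$.

\medskip\noindent\textbf{Step 3: reproducibility.}
Apply Proposition~\ref{prop:core} to the $\widetilde x_i$, and write $\cH=\cH_0$ for their dilation. Let $q_1\ge\dots\ge q_k\ge1-\rho$ be the nonzero eigenvalues of $Q$, and let $V$ be its range. For small $\eta_0$, Markov's inequality and \eqref{eq:close} give, for deterministic vectors with $|v|,|v'|\le1$,
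\begin{equation}\label{eq:entry}
\Pr\big(\cE\cap\{|v^\top(\hP-Q)v'|>s^2/k\}\big)\le\delta/k^2 .
\end{equation}
Hence, for a deterministic $d\times k$ matrix $Y$ with $\|Y\|\le1$,
\begin{equation}\label{eq:weak}
\Pr\big(\cE\cap\{\|Y^\top(\hP-Q)Y\|>s^2\}\big)\le\delta .
\end{equation}
From now on the samples involved lie in $\cE$, and we discard the exceptional event at each use of these bounds.

Taking $Y=V$ gives
\[
\cos^2\Theta(\hU,V)=\lambda_{\min}(V^\top\hP V)\ge1-\rho-s^2\ge1-\hr-\eps .
\]

Next condition on the first sample, and apply \eqref{eq:weak} to the second with $Y=\hU$. The eigenvalues $\cos^2\theta_l$ of $\hU^\top\hP'\hU$ are then within $s^2$ of those of $\hU^\top Q\hU$. Now take $Y=Q^{1/2}V$, so that $YY^\top=Q$. The matrix $\hU^\top Q\hU$ has the same eigenvalues as $Y^\top\hP Y$. By \eqref{eq:weak} for the first sample, these are within $s^2$ of the eigenvalues $q_l^2$ of $Y^\top QY$. With the angles in increasing order, we obtain
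\begin{equation}\label{eq:cos}
|\cos\theta_l-q_l|\le2s\qquad(1\le l\le k).
\end{equation}
By \eqref{eq:scale}, $\cos\Theta(\hU,\hU')\ge1-\hr-10s$. The events discarded so far have total probability at most $9\delta$. This proves Theorem~\ref{thm:main} and its version for regular samples.

\medskip\noindent\textbf{Step 4: identifiability.}
The remaining steps concern Theorem~\ref{thm:pop}, so $B=B_0$ and $\tau\le\eta_0$. No observation lies in $B_0$ on $\cE$, and hence $n\Pr(x_1\in B_0)\le\log(1/\delta)$. By Cauchy--Schwarz and \eqref{eq:tail},
\[
0\preceq\Gamma-\Gamma_0\preceq\tau\big(\sqrt{\log(1/\delta)}+\sqrt m\big)I\preceq sI .
\]

For $j\in\{k,k+1\}$, compress $S-\Gamma$ to the span of the top $j$ eigenvectors of $\Gamma$. The mean squared Frobenius norm of the result is at most $j^2\tau^2$. So $\hl_j\ge\lambda_j(\Gamma)-2s$ with probability greater than $1-\delta$. This event meets $\{\hl_j\le\lambda_j^\circ\}$, and therefore
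\begin{equation}\label{eq:popeig}
\lambda_k(\Gamma)\le2,\qquad\lambda_{k+1}(\Gamma)\le a .
\end{equation}
Here $A=0$, so $\cH=T^*T$. It has the same nonzero spectrum as $TT^*=T_0T_0^*+D$, and it has $k$ eigenvalues at least $b$. The min-max principle gives $\lambda_k(\Gamma)\ge\lambda_k(\Gamma_0)\ge b-a$.

Now suppose $\hr\le\frac12-\eps$. Then $\rho<\frac12$, so $\gap(\Gamma)>0$ and $\lambda_{k+1}(\Gamma)/\lambda_k(\Gamma)\le\rho/(1-\rho)$.

Let $\Psi=(\Psi_0,\Psi_1):\R^k\to\R^d\oplus\cL$ be an isometry with $\cH\Psi=\Psi\Lambda$ and $\Lambda\succeq bI$. Then $Q=\Psi_0\Psi_0^\top$, and $\|\Psi_1\|^2\le\rho$ by Lemma~\ref{lem:band}. Let $W$ be an orthonormal basis of $U^\perp$ and put $X=W^\top\Psi_0$. The first row of the eigenvalue equation gives
\[
X\Lambda=(W^\top\Gamma W)X+W^\top(\Gamma_0-\Gamma)\Psi_0+(T_0W)^*D^{1/2}\Psi_1 .
\]
By \eqref{eq:popeig}, $\|T_0W\|^2\le\|W^\top\Gamma W\|\le a$. Hence $(b-a)\|X\|\le s+a\sqrt\rho$. Since $\Psi_0^\top UU^\top\Psi_0=I-\Psi_1^*\Psi_1-X^\top X$, the smallest eigenvalue of this matrix is at least
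\[
1-\rho-\frac{\rho^3}{(1-\rho)^2}-Cs\ \ge\ 1-\frac\rho{1-\rho}-Cs .
\]
The matrix $U^\top QU$ has the same eigenvalues. Apply \eqref{eq:weak} with $Y=U$, and use $\rho/(1-\rho)\le\hr/(1-\hr)+32s$. This proves \eqref{eq:ident}.

\medskip\noindent\textbf{Step 5: agreement of scores.}
Let $(v,\xi)$ be a unit eigenvector of $\cH$ with eigenvalue $\lambda\ge b$. The two rows of the eigenvalue equation give
\begin{equation}\label{eq:evec}
\xi(x,t)=\frac{\sqrt t\,x^\top v}{\lambda-t},\qquad\Sigma_0(\lambda)v=\lambda v .
\end{equation}
Since $\Sigma_0(\lambda)\preceq\frac\lambda{\lambda-a}\Gamma_0$ and $|v|^2\ge1-\rho\ge\eps/4$,
\begin{equation}\label{eq:mass}
v^\top\Gamma_0v\ge(b-a)|v|^2\ge b(1-\rho)^2\ge\eps^2/20 .
\end{equation}

Let $k=1$, so that $Q=vv^\top$ and $\|\Gamma\|\le2$. Choose signs with $v^\top\hu\ge0$ and $v^\top\hu'\ge0$, and put $e=\hu-v$ and $e'=\hu'-v$. For a deterministic vector $p$ of bounded norm, \eqref{eq:entry} gives
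\[
(p^\top\hu)(\hu^\top v)=(p^\top v)|v|^2+O(s^2).
\]
The case $p=v$ shows that $\hu^\top v=|v|^2+O(s^2/|v|^2)$. Applying \eqref{eq:entry} with the unit vector $v/|v|$ in place of $v$ improves the two errors to $O(s^2|v|)$ and $O(s^2)$. Dividing then gives $p^\top e=O(s^2/\eps)$.

Use this for $p\in\{v,u,\Gamma v\}$ in both samples. Use it also for $p=\Gamma e$ in the second sample, conditionally on the first. By \eqref{eq:popeig}, $e^\top\Gamma e\le2(u^\top e)^2+a|e|^2$, and $|e|^2=1-|v|^2-2v^\top e$. Thus
\[
\hu^\top\Gamma\hu'=v^\top\Gamma v+O(s^2/\eps),\qquad
\hu^\top\Gamma\hu\le v^\top\Gamma v+b\rho^2+O(s^2/\eps),
\]
and the second bound also holds for $\hu'$. By \eqref{eq:mass}, the correlation is at least
\[
\frac{(1-\rho)^2}{(1-\rho)^2+\rho^2}-O(s^2/\eps^3).
\]
The fraction is decreasing and Lipschitz in $\rho$. Since $\rho\le\hr+8s$ and $s=c_0\eps^2$, the second claim follows.

\medskip\noindent\textbf{Step 6: the refinement.}
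For a nonzero measure $\nu$ on $[0,1-\eps/2]$ and $\lambda\ge b$, put
\[
\beta(\nu,\lambda)=\frac{\int t(\lambda-t)^{-2}d\nu}{\int(\lambda-t)^{-2}d\nu}.
\]
Its derivative in $\lambda$ is $-2$ times the covariance of $t$ and $(\lambda-t)^{-1}$ under the probability measure proportional to $(\lambda-t)^{-2}\nu$. Hence
\begin{equation}\label{eq:beta}
-C/\eps\le\partial_\lambda\beta\le0 .
\end{equation}

Let $k$ be arbitrary, and let $(v,\xi)$ be one of the $k$ orthonormal leading eigenvectors of $\cH$, with eigenvalue $\lambda$. Let $\nu_v$ be the $t$-marginal of $(x^\top v)^2\pi$ restricted to $\{t\le a\}$. By \eqref{eq:evec}, $T(v,\xi)=\lambda x^\top v/(\lambda-t)$, and this function has squared norm $\lambda$. So $\lambda\int(\lambda-t)^{-2}d\nu_v=1$. With \eqref{eq:beta},
\begin{equation}\label{eq:xi}
\|\xi\|^2=\beta(\nu_v,\lambda)/\lambda\le\beta(\nu_v,1)+Cs/\eps .
\end{equation}

We compare $\nu_v$ with $\widehat\nu_v=\sum_i(v^\top\widetilde x_i)^2\widetilde\mu_i$. Let $g\in\{g_0,g_1\}$. By Lemma~\ref{lem:fluct}, replacing each $\widetilde\mu_i(g)$ by $\E[\widetilde\mu_i(g)\mid\widetilde x_i]$ changes $\widehat\nu_v(g)$ by $\lesssim\tau\,v^\top\Gamma v$ in $L^1$. The result is a sum of independent terms with variance $\lesssim\tau^2$. By \eqref{eq:tail}, its mean differs from $\nu_v(g)$ by $\lesssim\tau$. Since $\nu_v(g_0)\ge v^\top\Gamma_0v\ge v^\top\Gamma v-s$, \eqref{eq:mass} yields
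\[
\E|\widehat\nu_v(g)-\nu_v(g)|\lesssim\tau\,\nu_v(g_0).
\]
So, outside an event of probability $\delta$, all $k$ eigenvectors satisfy
\[
\beta(\nu_v,1)=\frac{\nu_v(g_1)}{\nu_v(g_0)}\le\frac{\widehat\nu_v(g_1)}{\widehat\nu_v(g_0)}+s .
\]

On $\cE$ we have $\widetilde\mu_i=\mu_i$. Let $\mu_i^\circ$ be $\mu_i$ without its top $k$ terms. The last ratio is a weighted mean of the numbers $\beta(\mu_i^\circ,1)$. By \eqref{eq:scale} and \eqref{eq:beta}, each of them is at most
\[
\beta(\mu_i^\circ,\hl_k)+Cs/\eps\le\hl_k\reff+Cs/\eps .
\]
Hence \eqref{eq:xi} gives $\|\xi\|^2\le\reff+Cs/\eps$. Summing $|v|^2=1-\|\xi\|^2$ over the $k$ eigenvectors,
\[
\frac1k\sum_lq_l=\frac1k\tr Q\ge1-\reff-Cs/\eps .
\]
The third claim follows from \eqref{eq:cos}. The events discarded in Steps 1--6 have total probability at most $18\delta\le\eps$. \qed

\section{Practical Guide}\label{app:guide}

\paragraph{Step 1: Feature extraction.}
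Fix the layer, any clipping rule and the dimension $k$ before looking at the sample. To choose $k$ from $\{1,\dots,k_0\}$ afterwards, apply the theorems with $\eps/k_0$ and take a union bound.

\paragraph{Step 2: Check the scores.}
Compute the top $k+1$ eigenpairs and $\widehat\tau/\hl_k$. If this ratio is not small, the theorems give no conclusion. Repeat the check on any replicate.

\paragraph{Step 3: Report.}
Report $\widehat\tau/\hl_k$ together with $1-\hr$, the leading-order lower bound on the cosine between replicates. If (F) is credible, also report $1-\reff$. The ratio $\hr$ supports a claim about the population subspace only under (F) and only when $\hl_k>2\hl_{k+1}$.

\end{document}
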